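# Midpoint consistency on hierarchical data: a confident classifier is decided by a single latent event

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine which invariances Interpolation Consistency Training (ICT) enforces on hierarchical data. An input is generated by latent mechanisms that call one another, each at most once and with probability at least $p$. This covers latent trees, hidden Markov models and sum-product networks. For any measurable predictor, let $\varepsilon$ be its ICT loss at midpoints divided by $p$, plus its mean squared distance from hard labels. We prove that, outside a set of probability $O(\varepsilon)$, the predicted class is set by the last occurring event in a fixed list of latent events. The constant does not depend on the dimension, the depth, the number of classes or the architecture. A converse holds in finite models whose midpoints determine the latent events. At depth $D$, all but $2D/p$ mechanisms can be resampled at once while changing the prediction with probability $O(\sqrt\varepsilon)$, and both orders are optimal. For mechanisms with finitely many outcomes, this gives a label complexity logarithmic in the number of mechanisms. The invariance results transfer to Beta-distributed mixing weights for predictors that are smooth along interpolation segments, and fail for these weights without regularity.

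## 1. Introduction

Consistency regularization uses unlabeled data by asking a classifier to ignore perturbations of its input. The ideal perturbation would redraw everything that is irrelevant to the class, such as the background of a photograph or the wording of a phrase. Existing guarantees generally assume that a suitable perturbation is supplied to the learner (HaoChen et al., 2021; von Kügelgen et al., 2021; Wei et al., 2021). Supplying one requires knowledge of how the data are generated.

Interpolation Consistency Training (Verma et al., 2022) needs no such knowledge. It applies mixup (Zhang et al., 2018) to two unlabeled inputs and to their predictions. Since the average of two images is not a realistic image, it is unclear why this should produce invariance to realistic changes. The generalization bounds of Verma et al. assume control of derivatives of all orders, which they do not derive from a bound on the loss. In their Section 5, they leave open the problem of quantifying the causal invariance that ICT promotes.

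We answer this question for the midpoint ICT loss on hierarchical generative models. Suppose that two inputs use the same latent mechanism. Exchanging everything that this mechanism produced gives two new inputs with the same joint law and *the same average*. The student cannot tell the two pairs apart. Thus a single loss tests the teacher against all such exchanges, at every level of the hierarchy, although the learner cannot perform any of them.

We prove four results about this test.

1. It forces any predictor to be nearly a sum of contributions from individual latent events. We find the best constant, which does not depend on the depth (Theorem 1).
2. It forces a confident predictor to be nearly a *switch rule*, in which one latent event sets the class. The error is linear in the loss and the lack of confidence. In finite models whose midpoints determine the latent events, this characterizes the classifiers compatible with ICT (Theorem 2).
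3. A confident predictor with small loss is nearly invariant to resampling all but $2D/p$ mechanisms (Theorem 3).
4. In finite models, if the labels are compatible with ICT, few of them suffice to select a good predictor from an arbitrarily large finite family (Theorem 4).

These results concern predictors with small loss. We do not analyze whether gradient descent finds them, and the universal constants in Theorems 2–4 are large.

## 2. Interpolation consistency on hierarchical data

Let $e_1,\dots,e_K$ be the vertices of the probability simplex, $K\ge2$, and let $|\cdot|$ be the Euclidean norm. A *teacher* $f$ and a *student* $g$ are arbitrary measurable maps from $\mathbb R^d$ to the simplex. They may be equal, or $f$ may be a mean teacher. For independent inputs $X,X'$, the midpoint ICT loss is

$$L=L(g,f)=\mathbb E\left|g\Big(\frac{X+X'}2\Big)-\frac{f(X)+f(X')}2\right|^2. \tag{1}$$

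Appendix A bounds $L$ in terms of the usual Beta-averaged loss when the student is smooth along segments. Write $h=\arg\max f$, with ties broken in a fixed way, and $H=e_{h(X)}$.

A *hierarchical model* has mechanisms $a=1,\dots,N$ with independent noises $U_a$ in standard Borel spaces. Mechanism $a$ has a measurable output $x_a(u)\in\mathbb R^d$ and a measurable set of children $\mathrm{ch}_a(u)\subseteq\{a+1,\dots,N\}$. Mechanism 1 is called first, and a called mechanism $a$ calls the members of $\mathrm{ch}_a(U_a)$. We require that no value of the noises leads to a mechanism being called twice. With $I_a$ the indicator that $a$ is called, the input is

$$X=\sum_{a=1}^N I_a\,x_a(U_a).$$

We assume $\pi_a:=\mathbb E I_a\ge p>0$ for all $a$. The *depth* $D$ is the largest number of generations in the tree of calls. The *event* $(a,u)$ occurs if $I_a=1$ and $U_a=u$. The *derivation* is $T=(T_a)_a$, where $T_a=U_a$ if $I_a=1$ and $T_a=*$ otherwise. The model is *finite* if every noise space is finite. A finite model is *decodable* if $X+X'$ determines the combined multiset of events in the two derivations. This holds, for instance, for almost every choice of the vectors $x_a(u)$.

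We measure inconsistency and lack of confidence together by

$$\varepsilon=\frac{L(g,f)}p+\mathbb E|f(X)-H|^2. \tag{2}$$

Given $p$, this quantity can be estimated without labels.

Finally, a *switch rule* consists of an initial class $y_0$ and a measurable marking of each event as either neutral or a switch $y\to y'$, with $y\ne y'$. Read the switches that occur in a derivation in order of their mechanisms. The *output* is the target of the last switch, or $y_0$ if there is none. The derivation is *coherent* if the first switch starts at $y_0$ and each later switch starts where the previous one ended. In that case

$$e_{\rm output}=e_{y_0}+\sum_{\text{switches }y\to y'\text{ that occur}}(e_{y'}-e_y). \tag{3}$$

A rule *fails* for $h$ on a derivation if the derivation is incoherent or the output differs from $h(X)$. Let $\delta(h)$ be the infimum of the failure probability over all switch rules.

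The output of a switch rule is a decision list (Rivest, 1987) on latent events. Coherence is a further restriction. For example, the AND of two independent fair bits is a decision list but cannot be written as in (3).

## 3. Examples

### 3.1. Content and style

Let mechanism 1 draw the class and a content vector. Let it call any number of style mechanisms, each of which adds an arbitrary nonlinear function of its own noise. Then $D=2$ and $p=1$. To make style depend on the class, give each class its own style mechanisms. Then $p$ is the smallest class probability. In both cases the class is the output of an always coherent switch rule: start at class 1, and mark each outcome of mechanism 1 with class $y\ne1$ as $1\to y$.

### 3.2. Latent trees and grammars

In a latent tree or hidden Markov model, a mechanism is a node together with its hidden state. In a decomposable sum-product network (Poon & Domingos, 2011), the mechanisms are the nodes. Different parts of a derivation write to different coordinates, so the additive form of $X$ is automatic.

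Consider in particular the grammars underlying the Random Hierarchy Model (Cagnetta et al., 2024). The class is the root symbol of an $s$-ary tree. Every level has $K$ symbols, each with $q$ equally likely productions of length $s$, and the leaves are one-hot encoded. Suppose that any two productions at the same level differ in more than $s/2$ positions. Then the true classifier has $\varepsilon=0$ for a suitable student.

Indeed, the midpoint gives the unordered pair of symbols at each leaf. Suppose that two pairs of productions $\{w,w'\}$ and $\{z,z'\}$ give the same unordered pair at each position. Then $z$ agrees with one of $w,w'$ in at least half of the positions. It therefore equals that production, and the two pairs coincide. Induction up the tree recovers the pair of classes.

For a concrete instance, take $K$ prime, $3\le s\le K$ and a uniform class. Evaluate the $K^2$ affine functions over $\mathbb F_K$ at $s$ distinct points, and divide these productions evenly among the symbols. Every symbol is then uniform at every node, so $p=1/K$ at any depth.

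### 3.3. Rare mechanisms

A mechanism with $\pi_a<p$ can be absorbed into its callers, which then draw a private copy of it as part of their own noise. This changes neither the law of $X$ nor the call probabilities of the other mechanisms. Hence $p$ can be chosen freely in $(0,1]$, at the price of coarser events.

## 4. Theoretical analysis

Section 4.1 introduces additive functions and an inequality for independent vectors. Section 4.2 shows that ICT enforces additivity, and Section 4.3 characterizes the confident consistent classifiers. Sections 4.4 and 4.5 treat causal invariance and the number of labels.

### 4.1. Preliminaries

Each noise is read at most once, so it can be drawn afresh when its mechanism is called. A derivation is therefore a multitype branching process. Suppose that we reveal outcomes adaptively, each after that of its caller. A mechanism is *pending* if it has been called but its outcome has not been revealed. Given what has been revealed, the subderivations below the pending mechanisms are independent, and the law of each depends only on its starting mechanism.

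Let $\mathcal F_t=\sigma(T_1,\dots,T_t)$, so that $I_t$ is $\mathcal F_{t-1}$-measurable. Let $\mathcal A$ be the space of *additive* functions

$$\Phi=c+\sum_a I_a\,\ell_a(U_a),\qquad \mathbb E\ell_a(U_a)=0, \tag{4}$$

with square-integrable $\ell_a$ taking values in $\mathbb R^K$. The summands are martingale differences, so $\mathcal A$ is closed in $L^2$. Given $\Phi$, let $V_a$ be the sum of the terms $\ell_b(U_b)$ over a subderivation started at $a$. It has mean zero, and we put $v_a=\mathbb E|V_a|^2$.

Write $\operatorname{Var}A=\mathbb E|A-\mathbb EA|^2$, $\rho(x)=\min_y|x-e_y|$, and $\omega(\eta)=2\sqrt{\eta(8+\eta)}$. The function $\omega$ is increasing and concave, and $\omega(\eta)\le6\sqrt\eta$ for $\eta\le1$. The next lemma is a multiclass variant of an inequality of Rubinstein and Safra (2015).

**Lemma 1.** *(a) If $A,B$ are independent square-integrable vectors and $\eta=\mathbb E\rho(A+B)^2$, then $\operatorname{Var}A\cdot\operatorname{Var}B\le\omega(\eta)^2$.*

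*(b) If $W_1,\dots,W_k$ are independent with finite variances $w_1\ge\dots\ge w_k$, $c$ is constant, and $\eta=\mathbb E\rho(c+\sum_iW_i)^2$, then $w_2+\dots+w_k\le2\omega(\eta)$.*

**Proof.** (a) Take independent copies $A_0,A_1,A_2,B_0,B_1,B_2$. Let $H_{ij}$ be the vertex nearest to $A_i+B_j$, with fixed tie-breaking, and put $R_{ij}=H_{ij}-A_i-B_j$. Consider the alternating sum

$$Q=H_{00}-H_{10}-H_{01}+H_{11}=R_{00}-R_{10}-R_{01}+R_{11}.$$

Conditionally i.i.d. vectors satisfy $\mathbb E|W-W'|^2\le2\mathbb E|W|^2$. Using this twice gives $\mathbb E|Q|^2\le4\eta$. The coordinates of $Q$ are integers with sum zero, so $\Pr(Q\ne0)\le2\eta$.

The events $\{H_{02}\ne H_{12}\}$ and $\{H_{20}\ne H_{21}\}$ are independent. Denote their probabilities by $\alpha$ and $\beta$. Suppose that both occur and that the alternating sums vanish on the three rectangles

$$\{0,1\}\times\{0,2\},\qquad\{0,2\}\times\{0,1\},\qquad\{0,1\}\times\{0,1\}.$$

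The first two give $H_{00}\ne H_{10}$ and $H_{00}\ne H_{01}$. The third gives $H_{00}+H_{11}=H_{10}+H_{01}$, a contradiction. Hence $\alpha\beta\le6\eta$. Moreover,

$$\operatorname{Var}A=\tfrac12\mathbb E|A_0-A_1|^2\le\mathbb E|H_{02}-H_{12}|^2+\mathbb E|R_{02}-R_{12}|^2\le2\alpha+2\eta,$$

and likewise $\operatorname{Var}B\le2\beta+2\eta$. The product is at most $4(8\eta+\eta^2)$.

(b) Let $A$ be $c$ plus the terms with odd index, and let $B$ be the sum of those with even index. Since $\operatorname{Var}B\le\operatorname{Var}A$, part (a) gives $\operatorname{Var}B\le\omega(\eta)$. Finally, $w_2+\dots+w_k\le2\operatorname{Var}B$. □

### 4.2. Understanding ICT as a test of additivity in the latent events

Treating the exchanges one level at a time would lose a factor of $D$. We avoid this by combining them into a martingale.

**Theorem 1.** *For every hierarchical model, teacher and student,*

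$$\min_{\Phi\in\mathcal A}\mathbb E|f(X)-\Phi|^2\le\frac4p\,L(g,f).$$

**Proof.** Let $\Phi$ be the orthogonal projection of $f(X)$ onto $\mathcal A$, and put $R=f(X)-\Phi$. Since $\mathbb ER=0$, we can write

$$R=\sum_aI_a\psi_a(T_{<a},U_a),\qquad I_a\psi_a=\mathbb E[R\mid\mathcal F_a]-\mathbb E[R\mid\mathcal F_{a-1}].$$

Given $I_a=1$, the two arguments of $\psi_a$ are independent. Averaging $\psi_a$ over its second argument gives zero. Averaging over its first argument gives a centered function $\bar\psi_a(U_a)$. Since $I_a\bar\psi_a(U_a)\in\mathcal A$,

$$0=\mathbb E\langle R,I_a\bar\psi_a(U_a)\rangle=\pi_a\mathbb E|\bar\psi_a(U_a)|^2.$$

Thus $\psi_a$ is centered in each argument separately.

For an independent derivation $T'$, define

$$W_a=\frac{I_aI_a'}{\pi_a}\Big[\psi_a(T_{<a},U_a)-\psi_a(T_{<a},U_a')-\psi_a(T'_{<a},U_a)+\psi_a(T'_{<a},U_a')\Big],$$

and let $W=\sum_aW_a$. We need three properties of $W$.

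First, on $\{I_a=I'_a=1\}$, exchange the two subderivations started at $a$. By the branching property this preserves the law of $(T,T')$. It also preserves $X+X'$, $T_{<a}$ and $T'_{<a}$, and it interchanges $U_a$ and $U'_a$. It therefore changes the sign of $W_a$. Hence $W$ is orthogonal to every square-integrable function of $X+X'$.

Second, the last three terms of $W_a$ vanish on averaging over $T'$. Thus $\mathbb E[W\mid T]=R(T)$, and symmetrically $\mathbb E[W\mid T']=R(T')$.

Third, the $W_a$ are martingale differences for the joint filtration of $(T,T')$, and the four terms of each $W_a$ are orthogonal. Therefore

$$\mathbb E|W|^2=\sum_a\frac4{\pi_a}\mathbb E|I_a\psi_a|^2\le\frac4p\mathbb E|R|^2.$$

These properties and the Cauchy–Schwarz inequality give

$$\mathbb E|R|^2=\mathbb E\Big\langle\frac{f(X)+f(X')}2-g\Big(\frac{X+X'}2\Big),W\Big\rangle\le\sqrt{L\cdot\frac4p\,\mathbb E|R|^2}.$$

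This proves the claim. □

The constant $4/p$ is attained whenever $1/p$ is an integer (Appendix B.1). An additive function can be highly nonlinear in $X$, as the class in Section 3.2 shows. The linearity that ICT enforces here is linearity in the latent events.

By the triangle and Cauchy–Schwarz inequalities, the projection $\Phi$ satisfies

$$\mathbb E\rho(\Phi)^2\le\mathbb E|H-\Phi|^2\le\Big(2\sqrt{L/p}+\sqrt{\mathbb E|f(X)-H|^2}\Big)^2\le5\varepsilon. \tag{5}$$

### 4.3. On confident classifiers

We now round $\Phi$ to a switch rule. Rounding its increments directly does not work, because many small increments can add up to a change of class. We first add a telescoping correction that keeps every partial sum near a vertex. The lemma does not use the lower bound $p$.

**Lemma 2.** *Let $\Phi\in\mathcal A$ and $\mathbb E\rho(\Phi)^2\le\eta$. There is a switch rule such that, with probability at least $1-10^6\eta$, the derivation is coherent and the output $y$ satisfies $|\Phi-e_y|<1/4$.*

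**Proof.** Put $\eta_0=10^{-6}$. We may assume $\eta<\eta_0$. Let $P_t$ be the pending set after revealing $T_1,\dots,T_t$, and define

$$M_t=c+\sum_{a\le t}I_a\ell_a(U_a),\qquad\eta_t=\mathbb E[\rho(\Phi)^2\mid\mathcal F_t].$$

Given $\mathcal F_t$, we have $\Phi=M_t+\sum_{b\in P_t}V_b$ with independent centered summands. By Doob's maximal inequality, the event $G=\{\max_t\eta_t\le\eta_0\}$ has probability at least $1-\eta/\eta_0$.

Call a mechanism $b$ *large* if $v_b>1/25$. Call a vector $m$ *admissible* for $b$ if some square-integrable $W$, independent of $V_b$, has mean $m$ and satisfies $\mathbb E\rho(W+V_b)^2\le\eta_0$. Suppose that $m,m'$ are admissible for a large $b$. The equal mixture of their witnesses has variance at least $|m-m'|^2/4$. Lemma 1(a) gives $|m-m'|^2v_b/4\le36\eta_0$, so

$$|m-m'|\le0.06. \tag{6}$$

For each large $b$ with an admissible vector, fix one such vector $m_b$ and set $z_b=m_b-e_1$. Set $z_b=0$ for every other mechanism. Define

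$$\widetilde M_t=M_t-\sum_{b\in P_t}z_b.$$

We claim that $\rho(\widetilde M_t)<1/4$ for all $t$, almost surely on $G$. By Lemma 1(b), the pending variances other than the largest sum to at most $12\sqrt{\eta_0}=0.012$. In particular, at most one pending mechanism is large.

- If a large $b$ is pending, then $M_t$ is admissible for $b$. By (6), $|\widetilde M_t-e_1|=|M_t-m_b|\le0.06$.
- Otherwise $\widetilde M_t=M_t$, and the conditional variance of $\Phi$ is at most $0.052$. Since $\rho$ is 1-Lipschitz, $\rho(M_t)\le\sqrt{\eta_0}+\sqrt{0.052}<1/4$.

This proves the claim. On $G$, let $Y_t$ be the unique class with $|\widetilde M_t-e_{Y_t}|<1/4$. The class $Y_0$ is deterministic, and we take it as the initial class.

Each increment of $\widetilde M$ depends only on the current event:

$$\widetilde M_a-\widetilde M_{a-1}=I_a\,j_a(U_a),\qquad j_a(u)=\ell_a(u)+z_a-\sum_{b\in\mathrm{ch}_a(u)}z_b.$$

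Mark $(a,u)$ as $y\to y'$ if $y\ne y'$ and $|j_a(u)-(e_{y'}-e_y)|<1/2$. Mark it neutral if there is no such pair. This is unambiguous, because distinct integer vectors are at distance at least 1.

On $G$, the increment at time $a$ is at distance less than $1/2$ from $e_{Y_a}-e_{Y_{a-1}}$. So a switch occurs at $a$ exactly when $Y_a\ne Y_{a-1}$, and it is then $Y_{a-1}\to Y_a$. The derivation is coherent with output $Y_N$. Since $P_N$ is empty, $\widetilde M_N=\Phi$. □

We can now state the main theorem. For a classifier $h$, let $L^*(h)=\inf_gL(g,e_h)$ be the smallest loss that a student can achieve against its hard labels.

**Theorem 2.** *Let $C_0=6\cdot10^6$. For every hierarchical model, teacher and student, some switch rule fails for $h$ with probability at most $C_0\varepsilon$. If the model is finite and decodable, then every classifier $h$ satisfies*

$$\frac p{C_0}\,\delta(h)\le L^*(h)\le4\,\delta(h). \tag{7}$$

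*The left inequality holds in every hierarchical model.*

**Proof.** Apply Lemma 2 to the function $\Phi$ in (5), with $\eta=5\varepsilon$. If $|\Phi-e_y|<1/4$ and $y\ne h(X)$, then $|H-\Phi|>\sqrt2-1/4>1$. This has probability at most $5\varepsilon$. The failure probability is thus at most $(10^6+1)\cdot5\varepsilon\le C_0\varepsilon$. Taking $f=e_h$ gives the left inequality in (7).

For the right inequality, take a rule with failure probability $\delta$. By decodability, a student can compute from the midpoint the average of the right side of (3) over the two derivations. Let it output the projection of this vector onto the simplex. It is exact unless the rule fails on one of the two derivations, which has probability at most $2\delta$. Its squared error never exceeds 2, so $L\le4\delta$. □

The factor $p$ in (7) is necessary (Appendix B.1).

Theorem 2 describes both success and failure. In a decodable model, a class chosen by one mechanism has zero loss, however complicated its effect on the input. A class that is far from every switch rule, such as the parity of two independent causes, is penalized for every architecture. This agrees with the view of Schölkopf et al. (2012) that semi-supervised learning is suited to problems where the class causes the input.

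### 4.4. On causal invariance

For a set $J$ of mechanisms, let $X^J$ be the counterfactual input obtained by keeping the noises in $J$ and redrawing all others independently. This may change almost every coordinate of the input.

**Theorem 3.** *For every hierarchical model of depth $D$, and every teacher and student, there is a set $J$ with $|J|\le2D/p$ such that*

$$\Pr\big(h(X)\ne h(X^J)\big)\le80\sqrt\varepsilon.$$

**Proof.** Put $\eta=5\varepsilon$. We may assume $\eta\le1$. Take $\Phi$ from (5), and set $\theta=12\sqrt\eta$ and $J=\{a:v_a>\theta\}$.

Stop any process of revealing outcomes, and let $\mathcal G$ be the information revealed. Let $Z$ be the sum of the pending variances with the largest one omitted, or zero if nothing is pending. Lemma 1(b) and Jensen's inequality give

$$\mathbb EZ\le2\,\mathbb E\,\omega\big(\mathbb E[\rho(\Phi)^2\mid\mathcal G]\big)\le2\omega(\eta)\le\theta. \tag{8}$$

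First reveal the first $k-1$ generations, so that generation $k$ is pending. If it contains $n_k$ members of $J$, then $Z\ge\theta(n_k-1)$. For $\theta>0$, (8) gives $\mathbb En_k\le2$. For $\theta=0$, it gives $Z=0$ and hence $n_k\le1$ almost surely. In both cases

$$p|J|\le\sum_{a\in J}\pi_a=\sum_{k=1}^D\mathbb En_k\le2D.$$

Now start again, and reveal only pending members of $J$ until none is left. The function $\Phi_J=\mathbb E[\Phi\mid\mathcal G]$ is the sum (4) over the revealed events, so it depends only on $U_J$. Every pending variance is at most $\theta$, and (8) gives $\mathbb E|\Phi-\Phi_J|^2\le2\theta$. Together with (5),

$$\mathbb E|H-\Phi_J|^2\le(1+\sqrt{24})^2\sqrt\eta\le80\sqrt\varepsilon. \tag{9}$$

Finally, $X$ and $X^J$ are i.i.d. given $U_J$. Therefore

$$\Pr\big(h(X)\ne h(X^J)\big)=\mathbb E\operatorname{Var}(H\mid U_J)\le\mathbb E|H-\Phi_J|^2,$$

which completes the proof. □

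Neither the square root nor the order $D/p$ can be improved (Appendices B.2 and B.3). The theorem also has a consequence for latent graphs with cycles, including the moral graphs of sparse causal Bayesian networks.

**Corollary 1.** *Let $S=(S_i)$ be finitely many finite-valued latent variables whose law factorizes over the cliques $Q$ of a graph of maximum degree $\Delta$. Let $X=\sum_Qx_Q(S_Q)$ for arbitrary maps $x_Q$. Suppose that every configuration of the neighbors of a vertex has probability zero or at least $p$. For every teacher and student, there are a set $J$ of at most $4(\Delta+1)/p$ variables and an order of the others with the following property. Starting from $S$, running $t$ Gibbs sweeps over the variables outside $J$ changes $h(X)$ with probability at most $80t(\Delta+1)\sqrt\varepsilon$.*

**Proof.** Partition the vertices into $\Delta+1$ independent sets. Each such set $B$ gives a model of depth at most 2. Its first mechanism draws $S_{B^c}$ and outputs the terms of the cliques that miss $B$. For each $i\in B$, it calls a mechanism indexed by $i$ and the values of the neighbors of $i$. That mechanism draws $S_i$ from its conditional law and outputs the terms of the cliques containing $i$.

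Theorem 3 selects at most $4/p$ mechanisms of this model. Let $J$ collect their vertices over all $B$. For each $B$, the approximation in (9) is a function of $S_{B^c\cup J}$. So resampling $S_{B\setminus J}$ changes $h$ with probability at most $80\sqrt\varepsilon$. Sweep through the sets $B\setminus J$ in turn. Each update preserves the law of $S$, and a union bound finishes the proof. □

This is a form of low-density separation in latent space. Apart from a bounded number of variables, local moves of the latent state rarely cross the decision boundary.

### 4.5. On the number of labels

Unlabeled data cannot tell which mechanisms carry the intended class. The next theorem bounds the number of labels needed to decide this, using the covering method of Balcan and Blum (2010).

**Theorem 4.** *Suppose that every mechanism has at most $q$ outcomes, and let $0<\varepsilon_0\le1$ and $0<\beta\le1/2$. Let $\mathcal H$ be a finite family of student–teacher pairs. Suppose that one pair has $\varepsilon\le\varepsilon_0$ and that its classifier $h^*$ satisfies $\Pr(h^*(X)\ne Y)\le\sqrt{\varepsilon_0}$. There is a procedure, given only $\mathcal H,p,\varepsilon_0$ and i.i.d. samples, that returns a classifier of error $O(\sqrt{\varepsilon_0})$ with probability at least $1-\beta$. It suffices to have*

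$$O\Big(\frac{\log(|\mathcal H|/\beta)}{p\,\varepsilon_0}\Big)\ \text{unlabeled and}\ \ O\Big(\frac{(D/p)(\log(N+1)+q\log K)+\log(1/\beta)}{\sqrt{\varepsilon_0}}\Big)\ \text{labeled points}.$$

*The implied constants are universal.*

**Proof.** For a set $J$, consider the model in which all calls to mechanisms outside $J$ are deleted; it is empty if $1\notin J$. Let $\mathcal R$ contain the output functions of all switch rules on these models, for $|J|\le k:=2D/p$. An output function is determined by $J$, the initial class, and a target or a neutral mark for each event. Hence

$$|\mathcal R|\le(N+1)^kK(K+1)^{qk}.$$

The function $\Phi_J$ in (9) is additive on the restricted model. Apply Lemma 2 to it, as in the proof of Theorem 2. This shows that every classifier with $\varepsilon\le4\varepsilon_0$ disagrees with some member of $\mathcal R$ with probability at most $r=C_1\sqrt{\varepsilon_0}$, for a universal $C_1\ge1$.

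Estimate (2) on disjoint pairs of unlabeled points. Each summand lies in $[0,4/p]$. Keep the members of $\mathcal H$ whose estimate is at most $2\varepsilon_0$. By multiplicative Chernoff bounds and a union bound, the following hold together with probability at least $1-\beta/2$:

- The pair defining $h^*$ is kept, and every kept pair has $\varepsilon\le4\varepsilon_0$.
- For any two classifiers from $\mathcal H$, true disagreement at most $2r$ implies empirical disagreement at most $4r$, which in turn implies true disagreement at most $8r$.

Choose a maximal set of kept classifiers with pairwise empirical disagreements above $4r$. No two of them are within $r$ of the same member of $\mathcal R$, so the set has at most $|\mathcal R|$ elements. By maximality, one element is within $8r$ of $h^*$ and has error at most $9r$.

Return the element with the fewest mistakes on the labeled sample. With $O(\log(|\mathcal R|/\beta)/r)$ labels, Chernoff bounds show that its error is at most $36r$ with probability at least $1-\beta/2$. □

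The size of $\mathcal H$ affects only the number of unlabeled points. For the concrete grammar of Section 3.2, at fixed accuracy and fixed $K$ and $s$, the bound is $O(D^2)$ labels, while the input length is exponential in $D$. This is a statistical guarantee, since the procedure searches $\mathcal H$ exhaustively.

## 5. Related work

Our results draw on the theory of consistency regularization, on hierarchical models of data, and on the analysis of Boolean functions.

Wei et al. (2021) and HaoChen et al. (2021) prove guarantees under expansion or spectral conditions on given augmentations. Von Kügelgen et al. (2021) identify content from paired views in which style has been changed. Chen et al. (2020) need no augmentations. They show that self-training from a good initialization removes Gaussian spurious features from a linear classifier. Our results also need no augmentations, and allow arbitrary predictors and noise laws, but they do not address the training dynamics. Chidambaram et al. (2022) study how supervised mixup depends on the geometry of the data, including training on midpoints.

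Mossel (2016) studies semi-supervised learning in hierarchical generative models. Cagnetta et al. (2024) observe that deep networks learn the Random Hierarchy Model by becoming invariant to exchanges of equivalent parts. Korchinski et al. (2026) recover its latent symbols below the root with an iterative clustering algorithm. Theorems 2 and 3 show that a generic loss, together with confidence, already enforces invariance of this kind.

Inequalities comparing functions of a sum with functions of its terms appear in Dembo et al. (2001) and Johnson and Barron (2004). The exchange in Theorem 1 is the subtree crossover of genetic programming (Koza, 1992). Friedgut et al. (2002) prove that a nearly linear Boolean function is close to a constant or a function of one variable. Jendrej et al. (2015) and Rubinstein and Safra (2015) extend this to general independent variables. The splitting into two groups in Lemma 1(b) follows the latter paper. Disjunctions of rare events, as in Appendix B.2, are a known obstruction (Filmus, 2016), and Dinur et al. (2017) approximate functions on the biased cube by polynomials with quantized coefficients. Lemma 2 treats dependent variables at arbitrary depth, with a linear error bound.

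## 6. Conclusion

On hierarchical data, consistency at midpoints tests a predictor against all exchanges of latent parts. A confident classifier that passes this test is close to a switch rule and is nearly invariant to all but $2D/p$ mechanisms. This quantifies, for these models, the causal invariance that Verma et al. asked about. The results also suggest giving the mixing weight $1/2$ positive probability, since the invariance guarantees then need no smoothness. It remains open when gradient descent reaches the predictors described here.

## Appendix A. Additional lemmas

Define the residual

$$r_\lambda=g(\lambda X+(1-\lambda)X')-\lambda f(X)-(1-\lambda)f(X').$$

The usual ICT loss is $L_\alpha=\mathbb E|r_\lambda|^2$ with $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. Let $b_\alpha>0$ be the minimum of this density on $[1/4,3/4]$, so that $b_1=1$.

**Lemma 3.** *Suppose that $\lambda\mapsto r_\lambda$ is almost surely absolutely continuous and that $\Lambda=\int_{1/4}^{3/4}\mathbb E|\partial_\lambda r_\lambda|^2d\lambda$ is finite. Then*

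$$L\le2L_\alpha/b_\alpha+\sqrt{\Lambda L_\alpha/b_\alpha}.$$

**Proof.** Integrate the derivative of $(1-4|\lambda-\frac12|)|r_\lambda|^2$ over each half of $[1/4,3/4]$. This gives

$$2|r_{1/2}|^2\le\int_{1/4}^{3/4}\big(4|r_\lambda|^2+2|r_\lambda||\partial_\lambda r_\lambda|\big)\,d\lambda.$$

Take expectations and apply the Cauchy–Schwarz inequality. □

Some regularity is necessary. Suppose that $X\in\{0,1\}^d$. For $x\ne x'$ and $1/2<\lambda<1$, the point $\lambda x+(1-\lambda)x'$ determines $\lambda$, $x$ and $x'$. Every teacher therefore has a measurable student with $L_\alpha=0$.

## Appendix B. Additional examples

In these examples $K=2$, the teacher is $e_h$, and distinct events have linearly independent outputs. The first mechanism chooses one of $k$ branches uniformly, and different branches use different mechanisms.

*B.1. The dependence on $p$*

Each branch calls two mechanisms that draw fair bits, and $h$ is their parity. Thus $p=1/k$. The centered label is orthogonal to $\mathcal A$, so $H$ has squared distance $1/2$ from $\mathcal A$.

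The midpoint determines the average label unless the two inputs share a branch and differ in both bits. This has probability $p/4$, and the average label is then uniform on $\{e_1,e_2\}$. Hence $L^*(h)=p/8$, which gives equality in Theorem 1. By (3), a switch rule fails on at least one of the four bit patterns in each branch. So $\delta(h)\ge1/4$, and the factor $p$ in (7) is needed.

*B.2. The square root*

Each branch calls $M$ mechanisms, each of which fires with probability $t/M$, where $0<t\le1/2$. Let $h$ record whether any fires. Again $p=1/k$.

If the branches differ, the student can be exact. Otherwise, on seeing $n$ firings in total, let it give weight $\min(n,2)/2$ to the firing class. It errs only if one input has at least two firings, which has probability at most $t^2$, and its squared error is at most $1/2$. Thus $\varepsilon\le t^2/2$.

For $J$ of any bounded size, $\Pr(h(X)\ne h(X^J))$ tends to $2e^{-t}(1-e^{-t})>t/2$ as $M\to\infty$. So the order $\sqrt\varepsilon$ in Theorem 3 is optimal.

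*B.3. The number of mechanisms*

Let $D\ge2$, and let each branch be a chain of $D-1$ mechanisms. Each stops with probability $1/(2D)$ and otherwise calls the next; the last always stops. The stopping mechanism draws the class by a fair coin. Every call probability is at least $p=1/(2k)$, and a student achieves $\varepsilon=0$.

Suppose that $|J|\le(D-1)/(4p)$, which is half the number of chain mechanisms. The stopping mechanism lies outside $J$ with probability at least

$$\frac{k(D-1)}2\cdot\frac1{2k}\cdot\frac1{2D}\ge\frac1{16}.$$

On this event its coin is independent of $X^J$. Hence $\Pr(h(X)\ne h(X^J))\ge1/32$, and the order $D/p$ in Theorem 3 is optimal.
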